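# Minimax joint recovery of a change-point and network communities under pairwise edge correlations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study independent network snapshots on $n$ nodes whose community memberships change at one unknown time, at least $m$ snapshots from either end. The number of communities is fixed, the connection probabilities are $p$ times a fixed matrix with positive entries and distinct rows, and $np\to\infty$. Edges inside a community are equicorrelated, with correlation between $0$ and $\rho$, and other edge pairs are uncorrelated. Higher-order dependence is arbitrary. For $\rho=O(p)$, $m\to\infty$ and known $p$, a polynomial-time estimator recovers the change-point and both partitions with error probability at most $\rho/(\rho+D)+o(1)$, provided that $m\ge(2+\varepsilon)(1+\rho/D)\log n/\log(np)$. Here $D$ is an explicit function of the connection probabilities. Under an assortativity condition, for $\rho$ below a constant and a growing search range, this is the exact minimax error and the constant 2 is optimal. For fixed $m$ and $\rho=o(p)$, joint consistency is possible if and only if $(np)^{\lceil m/2\rceil}/n\to\infty$.

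**Key words and phrases:** Change-point, dependent edges, exact recovery, minimax risk, stochastic block model.

## 1. Introduction

Repeated observations of a network are often used to learn how its nodes are grouped and when the grouping changes. In brain and social networks the edges of one snapshot are dependent. An analyst may be able to model their pairwise correlations, but rarely their joint distribution. We ask how much can be recovered from the first two moments alone.

The theory is well developed for independent edges. Abbe and Sandon (2015) found the exact recovery threshold for one network, and Gao et al. (2017) attained the optimal misclassification rate by refining an initial partition. Bhattacharjee et al. (2020) estimated a change-point in a stochastic block model (SBM), and Wang, Yu and Rinaldo (2021) obtained optimal localization rates. Chatterjee et al. (2022) and Wang, Xu and Yu (2026) allowed dependence over time.

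Dependence within a snapshot has been treated under additional structure. Padilla et al. (2022) used latent positions, Yuan and Qu (2021) a truncated Bahadur representation, and Shi et al. (2026) a multivariate probit model. The closest work is that of Li, Yuan, Zhang and Qu, hereafter LYZQ. Their Theorems 3.1 and 3.2 assert joint consistency for the change-point and the memberships from $T$ snapshots. They require $T\gg n/\log n$ and global maximization of a likelihood or an approximation to it. For dependent edges they also require that most third- and fourth-order correlations vanish (their Assumption 5).

Removing the higher-order condition changes the problem. A graph with pairwise independent edges of probability $1/2$ can be a union of two disjoint cliques (Alon and Nussboim, 2008). A snapshot can therefore display strong communities that do not exist, and the usual spectral concentration bounds fail.

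In this paper we keep the moment model of LYZQ and impose no higher-order condition. For connection probabilities proportional to a fixed matrix, the contributions are as follows.

First, we bound the joint error probability by an explicit function of the means and correlations. Under Assumption 4 below and a growing search range, this bound is the limiting minimax risk.

Second, for $\rho=O(p)$ we find the number of snapshots needed to reach this risk, with a constant that is sharp under the same assumption. At logarithmic degree it is of order $\log n/\log\log n$. In dense networks with vanishing correlations, three snapshots on each side of the change are necessary and sufficient.

Third, the estimators run in polynomial time.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

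## 2. Methodology

### 2.1 Formulation

Let $Y^1,\dots,Y^T$ be independent symmetric binary $n\times n$ matrices with zero diagonals. The membership vector $z(t)\in\{1,\dots,K\}^n$ equals $z^1$ for $t\le\tau^\star$ and $z^2$ for $t>\tau^\star$. The two vectors define different partitions, and estimates are compared with them as partitions. For $i\ne j$,
$$EY^t_{ij}=\pi_{z_i(t)z_j(t)},\qquad \pi=pB.$$
Put $d=np$, $A^t=Y^t/d$ and $\sigma_k^2=\pi_{kk}(1-\pi_{kk})$. For a $K\times K$ matrix $M$, let $\operatorname{sep}_{kl}(M)=\max_j|M_{kj}-M_{lj}|$, and let $\|M\|_{\max}$ be its largest absolute entry.

Within-community correlation makes the edge density of each community fluctuate from one snapshot to the next. This can erase the difference between two communities that are distinguished only by those densities. We call $k\ne l$ *twins* if $B_{kj}=B_{lj}$ for all $j\notin\{k,l\}$. With $\rho$ an upper bound on the correlations, define
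$$D_{kl}=\frac{(\pi_{kk}-\pi_{kl})^2}{\sigma_k^2}+\frac{(\pi_{ll}-\pi_{kl})^2}{\sigma_l^2},\qquad D=\min_{k,l\text{ twins}}D_{kl},$$
$$\beta=\frac{\rho}{\rho+D},\qquad m^\star=2\Big(1+\frac{\rho}{D}\Big)\frac{\log n}{\log d}.\tag{2.1}$$
If there are no twins, set $D=\infty$ and $\beta=0$.

### 2.2 Community detection and change-point identification

The inputs are $K$, $p$, a small constant $\delta>0$, and an integer $m$ with $m\le\tau^\star\le T-m$. We compute $\hat z^1$ from the first $m$ snapshots and $\hat z^2$ from the last $m$.

**Algorithm 1.** The data are initial matrices $A_1,\dots,A_r$ and a set of voting snapshots.

1. *Compression.* Set $\Pi_0=I$. For $j=1,\dots,r$, let $M_j=\Pi_{j-1}A_j\Pi_{j-1}$. Let $\Pi_j$ project onto the eigenvectors of $M_j$ whose eigenvalues exceed $\delta$ in modulus.
2. *Clustering.* Choose as centres the $K$ rows of $M_r$ that minimize the $K$-means cost. Assign each node to the centre nearest to its row.
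3. *Voting round.* Given classes $\tilde C_1,\dots,\tilde C_K$, compute for each voting snapshot the profiles
$$x_i^t(l)=\frac{n}{|\tilde C_l|}\sum_{j\in\tilde C_l}A^t_{ij},\qquad l=1,\dots,K.$$
Let row $k$ of $\tilde B^t$ be the average profile in $\tilde C_k$. Snapshot $t$ *compares* $k$ and $l$ if $\|\tilde B^t\|_{\max}\le2/\delta$ and $\operatorname{sep}_{kl}(\tilde B^t)\ge\delta/2$. For node $i$, it then votes for whichever of the two rows is nearer to $x_i^t$ in the maximum norm. All nodes are updated simultaneously. Each takes the label that wins all its pairwise votes, if there is one.

Ties and empty classes are handled arbitrarily. With $r=1+\lceil\log_2\min(m,\log n)\rceil$, we use three designs.

- **(a)** The initial matrices are averages of $A^t$ over $r$ disjoint blocks of length $\lfloor\delta m/r\rfloor$. The other snapshots vote, for one round.
- **(b)** The initial matrices are the first $r$ of the $m$ snapshots. All $m$ vote, for $n$ rounds.
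- **(c)** Average over three disjoint blocks of length $\lfloor m/3\rfloor$, and apply design (b) to the three averages.

To locate the change, regard $Y^t$ as a vector indexed by node pairs. Let $H_z$ be the orthogonal projection onto vectors that are constant on the blocks defined by $z$, and put
$$\Gamma_t=\|H_{\hat z^1}Y^t\|^2-\|H_{\hat z^2}Y^t\|^2,\qquad s_t=\operatorname{sign}(\Gamma_t)\,\mathbb I\{|\Gamma_t|>p\sqrt d\}.$$
The estimator $\hat\tau$ is the smallest maximizer of $\sum_{t\le\tau}s_t$ over $m\le\tau\le T-m$. For fixed $K$, the total cost is polynomial in $n$ and $T$.

**Remark 2.1.** Each compression step roughly squares the fraction of dimensions retained, so $O(\log\log n)$ steps suffice. The use of fresh data at each step follows the noisy power method (Hardt and Price, 2014), and recursive spectral projection appears in Lai et al. (2016). Voting across snapshots follows the median-of-means principle (Nemirovsky and Yudin, 1983).

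## 3. Theoretical properties

Limits are taken as $n\to\infty$. The quantities $p,\rho,m,T$ may depend on $n$.

**Assumption 1** (Identifiability and density)**.** The integer $K\ge2$ and the symmetric matrix $B\in(0,1)^{K\times K}$ are fixed, and $B$ has distinct rows. Also $p\le1$ and $d\to\infty$.

The matrix $B$ may be singular. If twins exist, then $D\asymp p$.

**Assumption 2** (Sizes and spacing)**.** Every community of $z^1$ and $z^2$ has at least $\gamma n$ nodes, for a fixed $\gamma\in(0,1/K)$, and $m\le\tau^\star\le T-m$.

The change may involve a single node.

**Assumption 3** (Pairwise correlations)**.** At time $t$, any two distinct edges inside community $k$ have correlation $\rho_k^t\in[0,\rho]$, where $\rho\le1$. All other pairs of distinct edges are uncorrelated.

Snapshots within a segment need not be identically distributed. For given $n,T,m,\pi,\rho,\gamma$, let $\mathcal M$ be the class of all parameters and laws satisfying these assumptions, and define
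$$\mathcal R_n=\inf_{\text{estimators}}\ \sup_{\mathcal M}\ \Pr\{(\hat\tau,\hat z^1,\hat z^2)\ne(\tau^\star,z^1,z^2)\}.$$

**Theorem 3.1.** Suppose Assumptions 1 to 3 hold, together with one of the following conditions:

- (a) $\rho=O(p)$, $m\to\infty$, and $m\ge(1+\varepsilon)m^\star$ for a fixed $\varepsilon>0$;
- (b) $\rho=o(p)$, $m$ is fixed, and $d^{\lceil m/2\rceil}/n\to\infty$;
- (c) $mp\to\infty$, with $\rho$ arbitrary.

Use the corresponding design with any sufficiently small fixed $\delta$. The required smallness depends only on $B,\gamma$ and, in case (a), on $\varepsilon$ and $\sup_n\rho/p$. Then, uniformly over $\mathcal M$ and for each fixed integer $j\ge1$,
$$\Pr\{(\hat z^1,\hat z^2)\ne(z^1,z^2)\}\to0,\qquad \Pr\{|\hat\tau-\tau^\star|\ge j\}\le\beta^j+o(1).$$
In particular, $\mathcal R_n\le\beta+o(1)$.

When $\pi=pB$, Assumptions 2 and 4 of LYZQ imply condition (c). Conditions (a) and (b) allow much shorter segments. Part of the converse needs one more condition.

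**Assumption 4** (Assortative twins)**.** Every twin pair satisfies $\min(B_{kk},B_{ll})>B_{kl}$. If twins exist, then $\rho\le\rho_0$, where $\rho_0>0$ depends only on $B$ and is chosen in Section S6.

This keeps the least favourable connection probabilities inside $(0,1)$. The bound on $\rho$ holds for large $n$ whenever $p\to0$ and $\rho=O(p)$.

**Theorem 3.2.** Suppose Assumptions 1 to 3 hold.

1. Under Assumption 4, $\mathcal R_n\ge\{1-(T-2m+1)^{-1}\}\beta$ for all large $n$.
2. Under Assumption 4, if $\rho=O(p)$, $m\to\infty$ and $m\le(1-\varepsilon)m^\star$ for a fixed $\varepsilon>0$, then $\mathcal R_n\to1$.
3. If $m$ is fixed and $d^{\lceil m/2\rceil}/n\not\to\infty$, then $\limsup\mathcal R_n>0$.

The two theorems combine into the main result.

**Theorem 3.3.** Suppose Assumptions 1 to 4 hold, $\rho=O(p)$, $m\to\infty$ and $T-2m\to\infty$. For every fixed $\varepsilon>0$,
$$\mathcal R_n=\begin{cases}\dfrac{\rho}{\rho+D}+o(1),& m\ge(1+\varepsilon)m^\star,\\[2mm] 1-o(1),& m\le(1-\varepsilon)m^\star.\end{cases}$$
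Under Assumptions 1 to 3 alone, with $m$ fixed and $\rho=o(p)$, we have $\mathcal R_n\to0$ if and only if $d^{\lceil m/2\rceil}/n\to\infty$.

In the worst case, correlation thus has two costs. It multiplies the required segment length by $1+\rho/D$, and it leaves a localization error that longer segments cannot remove. Without twins, neither cost arises.

**Remark 3.1** (Relation to Theorem 3.2 of LYZQ)**.** Take $p=1$, $m\to\infty$, and fixed correlations $\rho_k$ in each segment. We read their Assumption 5 as a condition on the standardized edges of one community. It then gives $\operatorname{Var}(\bar Y_k^2)=O(n^{-2})$, where $\bar Y_k$ is the average standardized edge in community $k$. Since $E\bar Y_k^2\to\rho_k$, the community's edge density approaches the set $\{\pi_{kk}\pm\sigma_k\sqrt{\rho_k}\}$. By (S7), our estimator is then jointly consistent, unless in some segment a twin pair satisfies $|\pi_{jj}-\pi_{kl}|=\sigma_j\sqrt{\rho_j}$ for both $j=k$ and $j=l$.

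This exception cannot be dropped. Take $K=2$ and between-community probability $0.3$. At each time, draw the two within-community probabilities independently and uniformly from $\{0.3,0.7\}$, and then draw the edges independently. This gives $\rho_k=0.16$ and satisfies Assumption 5 in the above sense. With probability $1/4$ a snapshot is an Erdős–Rényi graph. By (S9), the worst-case localization error of every estimator is at least $1/4-o(1)$ when $T-2m\to\infty$. Under this reading, exact consistency in their Theorem 3.2 needs an additional condition.

## 4. Conclusion

Under the conditions of Theorem 3.3, the means and pairwise correlations determine both the minimax joint error and the segment length needed to attain it. Our analysis requires fixed $K$, a fixed matrix $B$ and independence over time, and the estimators use the scale $p$. We have not determined the risk in general when Assumption 4 fails, when $m$ is fixed and $\rho\asymp p$, or when segments are short and $\rho\gg p$.

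## Supplementary Materials

We argue along an arbitrary sequence of models in $\mathcal M$, which gives uniformity. Constants $c,C>0$ do not depend on $n$, and "whp" means with probability tending to one. Vector norms are Euclidean unless marked. In Sections S1 to S4 we work in one segment, with labels $z$, classes $C_k$ and membership matrix $Z$. The indicator vector of a set $S$ is $1_S$.

### S1. Moment bounds

Obtain $B^t$ from $B$ by replacing $B_{kk}$ with $p^{-1}$ times the observed edge density inside $C_k$. Define $R^t$ and $N^t$ by
$$R^t_{ij}=Y^t_{ij}-pB^t_{z_iz_j}\quad(i<j),\qquad A^t=n^{-1}ZB^tZ^\top+N^t.$$

**Lemma S1.** (i) We have $ER^t=0$, $EB^t=B$ and $E\|B^t-B\|_F^2\le C(\rho+n^{-2})/p$. Also $E\langle R^t,x\rangle^2\le p\|x\|^2$ for deterministic $x$.

(ii) If $\rho=O(p)$, then for deterministic $u,v$,
$$E(u^\top N^tv)^2\le\frac{C\|u\|^2\|v\|^2}{nd}.\tag{S1}$$

(iii) Uniformly over small $\eta>0$ and $k\ne l$, $\Pr\{\operatorname{sep}_{kl}(B^t)\le\eta\}\le\beta+C\eta+o(1)$.

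*Proof.* Let $\iota_k$ indicate the edges inside $C_k$. The covariance of the edge vector is $\sum_k\rho_k^t\sigma_k^2\iota_k\iota_k^\top$ plus a diagonal matrix with entries at most $p$. The vector $R^t$ is the projection of $Y^t-EY^t$ orthogonal to all the $\iota_k$. The variables $pB^t_{kk}$ are uncorrelated, with variances at most $\sigma_k^2\rho'$, where $\rho'=\rho+Cn^{-2}$. This proves (i).

By (i), the off-diagonal part of $u^\top N^tv$ has mean zero and second moment at most $2\|u\|^2\|v\|^2/(nd)$. The diagonal part is at most $\|B^t\|_{\max}\|u\|\|v\|/n$ in modulus. Since $d\le n$, (ii) follows.

For non-twins, the event in (iii) is empty when $\eta$ is small. For twins, put
$$W=\sum_{j\in\{k,l\}}\frac{\pi_{jj}-\pi_{kl}}{\sigma_j^2}\,(pB^t_{jj}-\pi_{kl}).$$
Then $EW=D_{kl}\asymp p$ and $\operatorname{Var}W\le\rho'D_{kl}$. On the event in question, $W\le C\eta D_{kl}$. Cantelli's inequality bounds its probability by $\rho'/\{\rho'+(1-C\eta)^2D_{kl}\}$, which gives (iii). ∎

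The last step is the one-sided multivariate Chebyshev bound of Marshall and Olkin (1960).

In case (c), a block average has the same decomposition, with $B^t$ and $N^t$ averaged. By independence, its block matrix has mean squared distance $O(1/(mp))=o(1)$ from $B$. Its noise satisfies (S1) with $n$ in place of $d$, because $1/(mnd)=o(n^{-2})$. The membership proof for case (b) uses only independence, symmetry, nonnegativity, (S1), and $B^t\to B$ in probability. It therefore covers case (c), with $(m,d)$ replaced by $(3,n)$.

### S2. The initial partition

**Lemma S2.** In cases (a) and (b), Step 2 misclassifies $o_P(n)$ nodes, after a permutation of labels.

*Proof.* Let $P=n^{-1}ZBZ^\top$. Then $\|P\|_F\le1$. The nonzero singular values of $P$ are at least $\gamma$ times the least nonzero singular value of $B$, and we take $\delta$ so small that they are at least $4\delta$.

Write $A_j=P+F_j+N_j$, where $F_j$ comes from the fluctuation of the block matrix and $N_j$ satisfies (S1). In case (a), $E\sum_j\|F_j\|_F\le Cr^{3/2}/\sqrt m\to0$. In case (b) this expectation also tends to zero, since $r$ is fixed and $\rho=o(p)$. Condition (b) forces $m\ge3$, so that $r\le m$. In both cases the choice of $r$ gives
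$$2^r=O(\log n),\qquad n\,d^{-(2^r-1)/2}\to0.\tag{S2}$$

Let $x_j=\operatorname{rank}(\Pi_j)/n$. Let $U_j$ be an orthonormal eigenbasis for the range of $\Pi_{j-1}P\Pi_{j-1}$. It has at most $K$ columns, and $(\Pi_{j-1},U_j)$ is independent of $A_j$. Put $L=d^{1/4}$. Summing (S1) over orthonormal bases and applying Markov's inequality conditionally shows that, with probability at least $1-C/L$, for all $j\le r$,
$$\|\Pi_{j-1}N_j\Pi_{j-1}\|_F^2\le\frac{L2^jnx_{j-1}^2}{d},\qquad \|\Pi_{j-1}N_jU_j\|_F^2\le\frac{L2^jx_{j-1}}{d}.\tag{S3}$$
Work on this event, intersected with a whp event on which $\sum_j\|F_j\|_F=o(1)$.

*The dimension decreases.* Since $nx_j\delta^2\le\|M_j\|_F^2$, we have
$$x_j\le C_1\max\{n^{-1},\,L2^jx_{j-1}^2/d\},\qquad C_1=16/\delta^2.$$
Set $w_0=4C_1L/d$, $w_j=2^jw_0x_j$ and $\omega=2^rC_1w_0/n$. For large $n$, $w_0\le d^{-1/2}$ and $\omega=O(\log n/n)$. The recursion becomes $w_j\le\max(\omega,w_{j-1}^2)$, so $w_j\le\max(\omega,w_0^{2^j})$. By (S2) and (S3),
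$$\sum_{j\le r}\|\Pi_{j-1}N_jU_j\|_F\le\sum_{j\le r}\sqrt{w_{j-1}}\to0,\qquad \|\Pi_{r-1}N_r\Pi_{r-1}\|_F^2\le\max(\omega,nw_0^{2^r-1})\to0.$$

*The signal is retained.* Let $U$ be an orthonormal basis for the range of $P$, and let $e_j=\|(I-\Pi_j)U\|_{\rm op}$, so $e_0=0$. Suppose $e_{j-1}\le1/2$. Then $U_j$ spans the range of $\Pi_{j-1}U$, and its eigenvalues have modulus at least $3\delta$. For a column $u$ of $U_j$ with eigenvalue $\lambda$,
$$2\delta\|(I-\Pi_j)u\|\le\|(M_j-\lambda I)u\|=\|\Pi_{j-1}(F_j+N_j)u\|.$$
Hence
$$e_j\le e_{j-1}+(2\delta)^{-1}\big(\|F_j\|_F+\|\Pi_{j-1}N_jU_j\|_F\big).$$
By induction, $\max_je_j=o(1)$. Therefore
$$\|M_r-P\|_F\le2e_{r-1}+\|F_r\|_F+\|\Pi_{r-1}N_r\Pi_{r-1}\|_F=o(1).$$

*Clustering.* We follow Lei and Rinaldo (2015). In each community, take as centre the row of $M_r$ nearest to the corresponding row of $P$. This has cost at most $4\|M_r-P\|_F^2$. So the matrix of fitted centres is within $3\|M_r-P\|_F$ of $P$.

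Rows of $P$ from different communities are at least $c/\sqrt n$ apart. All but $o(n)$ fitted rows are at distance less than $c/(2\sqrt n)$ from their targets. Every community contains such nodes, and such nodes from different communities lie in different clusters. As there are only $K$ clusters, they match the communities on these nodes. ∎

From now on the labels are aligned with $z$, and $S_0$ is the initial error set.

### S3. Memberships in case (a)

Condition on the initial blocks. We may assume $|S_0|=o(n)$. For a small constant $\kappa>0$, call a voting time $t$ *faulty for $i$* if
$$\max_l|(N^t1_{\tilde C_l})_i|>\kappa\quad\text{or}\quad\max_{k,l}n^{-1}|1_{\tilde C_k}^\top N^t1_{\tilde C_l}|>\kappa.$$
These events are independent over $t$. By (S1), each has probability at most $C/d$.

If $t$ is not faulty for $i$, then both $\|\tilde B^t-B^t\|_{\max}$ and $\|x_i^t-B^t_{z_i\cdot}\|_\infty$ are at most
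$$C_2\big(\kappa+\|B^t\|_{\max}|S_0|/n\big),$$
where $C_2$ depends only on $\gamma$. Take $\kappa=\delta/(40C_2)$ and $k=z_i$. For large $n$, a non-faulty time has two properties.

- If $\|B^t\|_{\max}\le1/\delta$ and $\operatorname{sep}_{kl}(B^t)\ge\delta$, then it compares $k$ and $l$.
- If it compares $k$ and $l$, then $\|B^t\|_{\max}\le3/\delta$, both errors above are at most $\delta/20$, and it votes for $k$.

Let $g_{kl}$ count the voting times satisfying the two conditions on $B^t$ in the first item, and let $f_i$ count the times faulty for $i$. Label $k$ receives at least $g_{kl}-f_i$ votes against $l$, and $l$ receives at most $f_i$. So $k$ wins if $g_{kl}>2f_i$.

By Lemma S1 and Chebyshev's inequality, whp $g_{kl}\ge(1-\beta-C_3\delta)m$ for every pair, with $C_3$ independent of $\delta$. Let $h=\lceil(1-\beta-C_3\delta)m/2\rceil$. Since $\rho=O(p)$, $1-\beta$ is bounded away from zero. For small $\delta$, we therefore have $h\ge cm$ and $h\log d\ge(1+\varepsilon/2)\log n$. It follows that
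$$\Pr\{\max_if_i\ge h\}\le n2^m(C/d)^h\le n(C'/d)^h\to0.$$
Thus one round recovers $z$ whp. ∎

### S4. Memberships in case (b)

Here the current labels depend on the voting snapshots. We control all small error sets at once. Put $h=\lceil m/2\rceil$, take $\delta\le\min_{k\ne l}\operatorname{sep}_{kl}(B)$, and fix a small $\kappa\le\min(1/K,\gamma/2)$.

*A deterministic bound on the errors.* Whp, for all $t$ and $l$,
$$\|B^t-B\|_{\max}\le\kappa,\qquad\|N^t1_{C_l}\|\le\kappa\sqrt n.$$
Call this event $\mathcal E$. On it, $\|A^t1\|\le3\sqrt n$. Call node $i$ *bad at $t$* if $\max_l|(N^t1_{C_l})_i|>\kappa$. This has probability at most $C/d$. Define the monotone set map
$$\Phi(S)=\{i:\text{ for at least }h\text{ times }t,\ i\text{ is bad at }t\text{ or }(A^t1_S)_i\ge\kappa\}.$$

Consider any labelling with error set $S$, where $|S|\le\kappa^2n$. By nonnegativity, replacing $C_l$ with $\tilde C_l$ changes $(A^t1_{C_l})_i$ by at most $(A^t1_S)_i$. On $\mathcal E$, each block sum changes by at most $2\,1_S^\top A^t1\le6\kappa n$. Hence $\|\tilde B^t-B\|_{\max}\le C\kappa$. If $i$ is not bad and $(A^t1_S)_i<\kappa$, then also $\|x_i^t-B_{z_i\cdot}\|_\infty\le C\kappa$. These constants do not depend on $\kappa$.

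Choose $\kappa$ with $C\kappa\le\delta/20$. Then every snapshot compares every pair, and votes correctly for each such node $i$. Since $h-1<m/2$, the next error set is contained in $\Phi(S)$.

**Lemma S3.** There are a constant $a>0$ and a random variable $\Lambda\ge1$ with $\Lambda=O_P(1)$ such that the following holds whp. For all disjoint sets $S,V$ with $V\subset\Phi(S\cup V)$ and $|V|\le n\{a/(4\Lambda)\}^2$,
$$|V|\le2a^{-1}\Lambda\sqrt{n|S|}.\tag{S4}$$

*Proof.* Set $X_t=0$ if $\|B^t\|_{\max}>2$. Otherwise, let row $i$ of $X_t$ be the $i$th unit row vector if $i$ is bad at $t$, and $A^t_{i\cdot}/3$ if not. The matrices $X_t$ are independent and nonnegative, with row sums at most one.

Let $G_t$ be the diagonal indicator matrix of the bad nodes. For a deterministic row vector $u\ge0$, (S1) gives
$$uX_t\le n^{-1}\|u\|_11^\top+|uN^t|+uG_t,\qquad E\big\||uN^t|+uG_t\big\|^2\le C\|u\|^2/d,\tag{S5}$$
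where the first inequality is entrywise. In particular, $E\|uX_t\|^2\le C\|u\|^2$. Define
$$\Lambda=n^{-1/2}\sum\|1^\top X_{t_1}\cdots X_{t_j}\|,$$
summing over all sequences of distinct times of length $0\le j\le h$. Since $m$ is fixed, independence gives $\Lambda=O_P(1)$.

For a node $i$ and distinct times $t_1,\dots,t_h$, let $u_0$ be the $i$th unit row vector, and set
$$u_j=(u_{j-1}X_{t_j}-n^{-1}1^\top)_+.$$
This truncation at a uniform level is in the spirit of Lovász and Simonovits (1990). We have $\|u_j\|_1\le1$, so (S5) yields $E\|u_h\|^2\le(C/d)^h$. Let $\Omega^2$ be the sum of $\|u_h\|^2$ over all $i$ and all such sequences. Then $E\Omega^2\le Cn/d^h\to0$. By induction,
$$u_0X_{t_1}\cdots X_{t_h}\le u_h+n^{-1}\sum_{j=1}^h1^\top X_{t_{j+1}}\cdots X_{t_h}.\tag{S6}$$

Now fix data in $\mathcal E$ and sets $S,V$ as in the statement. Start a walk at $i\in V$. At each of $h$ steps, choose an unused time $t$ uniformly and move according to $X_t$. Any missing mass kills the walk.

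While the walk is in $V$, at least one of the $h$ times that place its current node in $\Phi(S\cup V)$ is unused. So the next step lands in $S\cup V$ with probability at least $\kappa/(3m)$. Consequently, with probability at least $a=\{\kappa/(3m)\}^h$, the walk either hits $S$ or is in $V$ after $h$ steps.

Sum over $i\in V$. By the Cauchy–Schwarz inequality, the hitting probabilities total at most $\Lambda\sqrt{n|S|}$. Bounding the other probabilities by (S6) gives
$$a|V|\le\Lambda\sqrt{n|S|}+\Omega|V|+\Lambda|V|\sqrt{|V|/n}.$$
Whp $\Omega\le a/4$, and by assumption $\Lambda\sqrt{|V|/n}\le a/4$. This proves (S4). ∎

*Convergence of the rounds.* Put $v_0=2a^{-1}\Lambda\sqrt{n|S_0|}=o_P(n)$. Whp,
$$|S_0|+v_0+1\le n\min\big[\kappa^2,\{a/(4\Lambda)\}^2\big].$$
Start with $V=\emptyset$. As long as $\Phi(S_0\cup V)$ contains a node outside $S_0\cup V$, add one such node to $V$. Throughout, $V\subset\Phi(S_0\cup V)$. If $|V|\le v_0$ before an addition, Lemma S3 applies after it and again gives $|V|\le v_0$.

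The process therefore ends at a set $S^\ast\supset S_0$ with $\Phi(S^\ast)\subset S^\ast$ and $|S^\ast|\le|S_0|+v_0$. After $j$ rounds, the errors lie in $\Phi^j(S^\ast)$. These sets decrease, and within $n$ steps they reach a set $V=\Phi(V)$. Lemma S3 with $S=\emptyset$ shows that $V$ is empty. ∎

### S5. The change-point

Both partitions are recovered whp. At a cost of $o(1)$ in probability, we may analyse the scores computed from the true partitions. These scores are independent over $t$.

Let $t\le\tau^\star$ and write $Y^t=M+R^t$, where $M$ is block constant for $z^1$. Let $H$ project onto the sum of the ranges of $H_{z^1}$ and $H_{z^2}$. Put $x=\|(I-H_{z^2})M\|$ and $y=\|HR^t\|$. Lemma S1(i) gives $Ey^2\le K(K+1)p$, and
$$\Gamma_t=\|(H-H_{z^2})Y^t\|^2-\|(H-H_{z^1})Y^t\|^2\ge(x-y)_+^2-y^2\ge x^2/2-2y^2.$$

The two partitions differ and both have $K$ classes. So some nodes $i,i'$ share a class in $z^2$ and have different labels $k,l$ in $z^1$. A vector that is block constant for $z^2$ takes equal values at $ij$ and $i'j$ for $j\ne i,i'$. Hence
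$$x^2\ge\tfrac12(\gamma n-2)p^2\operatorname{sep}_{kl}(B^t)^2.$$

Outside an event of probability $C/\sqrt d$, we have $2y^2\le p\sqrt d$, and so $s_t\ne-1$. If in addition $\operatorname{sep}_{kl}(B^t)>d^{-1/8}$, then $x^2\ge cpd^{3/4}$ and $s_t=1$ for large $n$. Put
$$q_n=\max_{t,\,k\ne l}\Pr\{\operatorname{sep}_{kl}(B^t)\le d^{-1/8}\},\qquad\lambda=d^{1/4}.$$
Then $E\lambda^{-s_t}\le q_n':=q_n+Cd^{-1/4}$ for $t\le\tau^\star$. Symmetrically, $E\lambda^{s_t}\le q_n'$ for $t>\tau^\star$. We claim that, for fixed $j$,
$$\Pr\{|\hat\tau-\tau^\star|\ge j\}\le q_n^j+o(1).\tag{S7}$$

This is trivial if $q_n'>1$. Otherwise, the products of the above factors, taken outward from $\tau^\star$, are nonnegative supermartingales. The event $\hat\tau\le\tau^\star-j$ requires the left product to be at least one after some number $j'\ge j$ of steps. By the maximal inequality, this has probability at most $(q_n')^j$. Since $\hat\tau$ is the smallest maximizer, $\hat\tau>\tau^\star$ requires the right product to reach $\lambda$. This has probability at most $1/\lambda$.

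This proves (S7). Lemma S1(iii) gives $q_n\le\beta+o(1)$, which completes the proof of Theorem 3.1. ∎

### S6. Proof of Theorem 3.2

*Least favourable densities.* Suppose twins exist and Assumption 4 holds. Let $k,l$ attain $D$. Put $\Delta_j=\pi_{jj}-\pi_{kl}>0$ for $j=k,l$, and $\theta=\Delta_k^2/(\sigma_k^2D)$, which is bounded away from 0 and 1. Take independent $\xi\sim\operatorname{Bern}(1-\beta)$ and $\chi\sim\operatorname{Bern}(\theta)$. Let the random matrix $\Theta$ agree with $\pi$ except that
$$\begin{aligned}\Theta_{kk}&=\pi_{kl}+\frac{\xi\Delta_k}{1-\beta}\Big\{1-\sqrt\beta+\sqrt\beta\,\frac{\chi}{\theta}\Big\},\\ \Theta_{ll}&=\pi_{kl}+\frac{\xi\Delta_l}{1-\beta}\Big\{1-\sqrt\beta+\sqrt\beta\,\frac{1-\chi}{1-\theta}\Big\}.\end{aligned}\tag{S8}$$
The two braces have mean one, variances $\beta(1-\theta)/\theta$ and $\beta\theta/(1-\theta)$, and covariance $-\beta$. Since $\beta/(1-\beta)=\rho/D$, it follows that
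$$E\Theta=\pi,\qquad\operatorname{Var}\Theta_{jj}=\rho\sigma_j^2\ \ (j=k,l),\qquad\operatorname{Cov}(\Theta_{kk},\Theta_{ll})=0.$$
Moreover, $\pi_{kl}\le\Theta_{jj}\le\pi_{jj}+C\sqrt{\rho(\rho+p)}$, with $C$ depending only on $B$. Choose $\rho_0$ so that this upper bound is at most $(1+\|B\|_{\max})/2$.

Any graph whose edges are pairwise independent given $\Theta$, with means $\Theta_{z_iz_j}$, satisfies Assumption 3. When $\xi=0$, rows $k$ and $l$ of $\Theta$ coincide.

*Part 1.* Let $z^1$ be balanced, and obtain $z^2$ by moving one node from $k$ to $l$. At each time draw a fresh $\Theta$, and then independent edges. Let $Q_\tau$ be the law of the data with change-point $\tau$.

The laws $Q_{\tau-1}$ and $Q_\tau$ differ only in snapshot $\tau$, whose two distributions agree when $\xi=0$. Their total variation distance is thus at most $1-\beta$. For any estimator,
$$\sum_{\tau=m}^{T-m}Q_\tau(\hat\tau=\tau)\le\sum_y\max_\tau Q_\tau(y)\le1+\sum_{\tau>m}\sum_y\{Q_\tau(y)-Q_{\tau-1}(y)\}_+\le1+(T-2m)(1-\beta).\tag{S9}$$
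Dividing by $T-2m+1$ proves part 1.

The other parts use graphs with exactly prescribed covariances.

**Lemma S4.** Fix $c,C>0$. There is $\kappa_1>0$ such that the following holds for large $n$. Let $cp\le\mu_e\le\min(Cp,1-c)$ for every node pair $e$. Let $|c_{ef}|\le\kappa_1p/n$ for distinct pairs $e,f$ sharing a node, and $c_{ef}=0$ for disjoint pairs. Then some random graph has edge means $\mu_e$ and covariances $c_{ef}$.

*Proof.* Let $g=\max(2,\lfloor1/p\rfloor)$. Assign each pair independently to a uniformly chosen endpoint. At each node, split the assigned pairs uniformly into groups of size $g$, with at most one smaller group.

Two pairs sharing a node fall in the same group with a probability $q$ that does not depend on the pairs. They choose their common endpoint with probability $1/4$. At that endpoint, either there is only one group, or at least half of the pairs lie in full groups. Hence $q\ge(g-1)/(8n)\ge1/(32d)$.

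Within each group, start from the product Bernoulli law with means $\mu_e$. Since $gp\le2$, it gives mass at least $c'$ to the empty set, $c'p$ to each singleton, and $c'p^2$ to each two-element set. For every $\{e,f\}$ in the group, add the signed measure
$$\frac{c_{ef}}{q}\big(\delta_{\{e,f\}}-\delta_{\{e\}}-\delta_{\{f\}}+\delta_\emptyset\big),$$
where $\delta_E$ is the point mass at $E$. This adds $c_{ef}/q$ to $EY_eY_f$. It preserves the total mass, the means and all other pair moments.

Since $|c_{ef}|/q\le32\kappa_1p^2$, the total changes to the three kinds of mass are $O(\kappa_1)$, $O(\kappa_1p)$ and $O(\kappa_1p^2)$. For small $\kappa_1$, the result is a probability law. Sample the groups independently. The means do not depend on the grouping, so averaging over it gives covariance $c_{ef}$. ∎

*Parts 2 and 3.* For part 2 with twins, use (S8). Its entries are $O(p)$ because $\rho=O(p)$. In the remaining cases, take $\Theta=\pi$, $\xi=1$ and any $k\ne l$.

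Set $\tau^\star=m$. Fix a balanced $z^2$ and any admissible law for the second segment. Choose a set $W$ of $\lfloor(1/K-\gamma)n/2\rfloor$ nodes in community $k$ of $z^2$. Let $z^1=z^2$ outside $W$, and give the nodes of $W$ independent uniform labels in $\{k,l\}$. This parameter is admissible except with probability $2^{-|W|}$, and its partition determines its labels.

At each time $t\le m$, draw a fresh $\Theta$. Form $\tilde z(t)$ from $z^1$ by switching each label in $W$ between $k$ and $l$, independently with probability $\eta=\kappa_0/d$. We will generate $Y^t$ from $\Theta$ and $\tilde z(t)$ alone.

For a function $\phi$ of the labels, obtain $\phi^\sharp$ by applying the inverse of
$$\begin{pmatrix}1-\eta&\eta\\ \eta&1-\eta\end{pmatrix}$$
in each coordinate of $W$. Then $E\{\phi^\sharp(\tilde z)\mid z^1\}=\phi(z^1)$. If $\phi$ depends on at most four labels, then $\|\phi^\sharp-\phi\|_\infty\le C\eta\|\phi\|_\infty$. For $e=\{i,j\}$, let $\phi_e(z)=\Theta_{z_iz_j}$, and set
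$$\mu_e=\phi_e^\sharp(\tilde z),\qquad c_{ef}=(\phi_e\phi_f)^\sharp(\tilde z)-\mu_e\mu_f.$$
Then $\mu_e=\phi_e(\tilde z)+O(\eta p)$. For disjoint pairs, $c_{ef}=0$. Otherwise $|c_{ef}|\le C\eta p^2=C\kappa_0p/n$. For a small constant $\kappa_0$, Lemma S4 supplies a graph $Y^t$ with these moments. Averaging over $\tilde z$ gives
$$E(Y_e^t\mid\Theta,z^1)=\phi_e(z^1),\qquad E(Y_e^tY_f^t\mid\Theta,z^1)=\phi_e(z^1)\phi_f(z^1)\quad(e\ne f).$$
So the model lies in $\mathcal M$. When $\xi=0$, no $\phi_e$ depends on the labels in $W$, and neither does the law of $Y^t$.

Reveal every $\Theta$ and $\xi$, and reveal $\tilde z(t)$ at the $m'$ times with $\xi=1$. Given this information, the graphs say nothing more about $z^1$. What remains is $|W|$ independent binary testing problems.

Let $h'=\lceil m'/2\rceil$. A fixed sequence with $h'$ labels $l$ and $m'-h'$ labels $k$ has probability at least $(\eta/2)^{h'}$ under both hypotheses. Each problem therefore has Bayes error at least $\frac12(\eta/2)^{h'}$, and
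$$\mathcal R_n\ge1-E\exp\big\{-\tfrac12|W|(\eta/2)^{h'}\big\}-2^{-|W|}.$$

In part 2, $h'=\{1+o_P(1)\}(1-\beta)m/2$. Thus $h'\log(2/\eta)\le(1-\varepsilon/2)\log n$ whp, and $\mathcal R_n\to1$. In part 3, $h'=\lceil m/2\rceil$, and $|W|(\eta/2)^{h'}$ is bounded away from zero along a subsequence. ∎

Theorem 3.3 follows from Theorem 3.1(a), Theorem 3.1(b) and Theorem 3.2, since $\rho=o(p)$ implies $\beta\to0$.

## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

Alon, N. and Nussboim, A. (2008). k-wise independent random graphs. arXiv:0804.1268.

Bhattacharjee, M., Banerjee, M. and Michailidis, G. (2020). Change point estimation in a dynamic stochastic block model. *Journal of Machine Learning Research*, 21(107).

Chatterjee, S., Chatterjee, S., Mukherjee, S. S., Nath, A. and Bhattacharyya, S. (2022). Concentration inequalities for correlated network-valued processes with applications to community estimation and changepoint analysis. arXiv:2208.01365.

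Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research*, 18.

Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications. *NIPS*.

Lai, K. A., Rao, A. B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. *FOCS*.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *The Annals of Statistics*, 43.

Li, D., Yuan, Y., Zhang, X. and Qu, A. Joint modeling of change-point identification and dependent dynamic community detection. *Statistica Sinica*, doi:10.5705/ss.202021.0182.

Lovász, L. and Simonovits, M. (1990). The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*.

Marshall, A. W. and Olkin, I. (1960). Multivariate Chebyshev inequalities. *The Annals of Mathematical Statistics*, 31.

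Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Padilla, O. H. M., Yu, Y. and Priebe, C. E. (2022). Change point localization in dependent dynamic nonparametric random dot product graphs. *Journal of Machine Learning Research*, 23.

Shi, D., Zhang, H., Wang, T. and Wang, J. (2026). A multilayer probit network model for community detection with dependent edges and layers. arXiv:2601.09161.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *The Annals of Statistics*, 49.

Wang, F., Xu, H. and Yu, Y. (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

Yuan, Y. and Qu, A. (2021). Community detection with dependent connectivity. *The Annals of Statistics*, 49(4):2378–2428.
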